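# Exact Certification of SVMs and Wide (Graph) Neural Networks Against Feature Poisoning Is ∀ℝ-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

QPCert certifies wide (graph) neural networks against feature poisoning by relaxing a bilevel problem over a kernel Support Vector Machine (SVM) to a Mixed-Integer Linear Program (MILP). For label flipping, the same approach yields an exact MILP. We show that for feature perturbations no efficiently constructible MILP is exact, unless NP = ∃ℝ. Concretely, deciding whether an $\ell_1$-, $\ell_2$- or $\ell_\infty$-bounded clean-label attack exists is complete for the existential theory of the reals, already for a linear SVM without any graph. The models produced by successful attacks can form a copy of any compact real algebraic set defined over $\mathbb Q$, and every attack that flips a prediction may need exponentially many bits. For the neural tangent kernel of a ReLU graph convolutional network with two features per node, the problem is polynomial-time equivalent to solving bounded systems of polynomial and arctangent constraints.

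## 1 Introduction

In clean-label poisoning, an adversary moves the training features by a bounded amount in order to change a test prediction. A certificate against such attacks is *sound* if every prediction it certifies is robust. It is *exact* if it also certifies every robust prediction.

Gosch et al. (2025) derive a sound certificate, QPCert, for wide Graph Neural Networks (GNNs). They replace the network by an SVM with its Neural Tangent Kernel (NTK), and training by the Karush–Kuhn–Tucker (KKT) conditions. Letting each kernel entry vary independently in an interval then gives a MILP. They show that these intervals are worst-case tight for linear activations, yet observe a gap between certified and attacked accuracy. They suggest modeling the adversary differently inside the MILP. For label flipping, an exact MILP is indeed available (Sabanayagam et al., 2025). This raises the question: *can any MILP of polynomial size close the gap for feature poisoning?*

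NP-hardness cannot settle this, since solving MILPs is itself NP-hard. What matters is whether a vulnerable prediction always has a short proof of vulnerability. In this work, we give a negative answer, assuming NP ≠ ∃ℝ, by determining the complexity of the unrelaxed bilevel problem (see Table 1).

**Table 1:** Results on deciding whether an attack exists.

| | Model | Perturbation | Result |
|---|---|---|---|
| Katz et al. (2017) | Finite ReLU network | Test input | NP-complete |
| Sabanayagam et al. (2025) | SVM with NTK | Labels | Exact MILP, thus in NP |
| Gosch et al. (2025) | SVM with NTK | Features | Sound MILP |
| Sosnin et al. (2026) | One fixed SGD run | Features, labels | Exact, with quadratic constraints |
| **Theorem 3.3** | SVM with linear NTK | Features | **∃ℝ-complete** |
| **Theorem 3.4** | SVM with ReLU NTK | Features | **Equivalent to bounded arctangent systems** |

Our **contributions** are:

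**(i)** We prove ∃ℝ-completeness for all three norms and all three linear architectures for which QPCert's kernel bounds are tight. For $\ell_1$ and $\ell_\infty$, hardness holds in the most basic setting: a linear SVM in which every training point has the same budget.

**(ii)** We characterize the problem for ReLU graph convolutional networks. It is ∃ℝ-hard even with two features and two labeled nodes, where QPCert's MILP has four binary variables.

**(iii)** We derive unconditional consequences for the geometry of poisoned models and the precision that attacks require (Sec. 4).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the dual of $\|\cdot\|_p$, and $v_+$ for the entrywise positive part. The vectors $e_i$ are the standard basis, and $\mathbf 1$ is the all-ones vector. Inputs are rational and encoded in binary.

## 2 Preliminaries

A graph has a structure matrix $S$, node features $X\in\mathbb Q^{n\times d}$, labels $y_i\in\{\pm1\}$ on $m$ nodes, and a test node $t$.

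**Perturbation Model.** The adversary controls a given set $\mathcal U$ of nodes, and the remaining nodes are *verified*. An *attack* is a matrix $\Gamma$ whose rows satisfy $\|\gamma_u\|_p\le\delta$ for $u\in\mathcal U$ and vanish otherwise. Here $p\in\{1,2,\infty\}$. The perturbed features are $\tilde X=X+\Gamma$.

**Learning Setup.** Let $Q_{ij}=\langle\Phi_i,\Phi_j\rangle$ be the kernel computed from $\tilde X$, and let $\tilde z_i=y_i\Phi_i$. The trained model $w$ is the unique minimizer of
$$\mathcal L_\Gamma(w)=\tfrac12\|w\|^2+C\sum_{i=1}^m(1-\langle\tilde z_i,w\rangle)_+ .$$
We call $\langle \tilde z_i,w\rangle$ the *margin* of $i$. The minimizer is characterized by the existence of multipliers $\alpha\in[0,C]^m$ with
$$w=\sum_i\alpha_i\tilde z_i,\qquad \alpha_i<C\Rightarrow\langle\tilde z_i,w\rangle\ge1,\qquad \alpha_i>0\Rightarrow\langle\tilde z_i,w\rangle\le1. \tag{1}$$
The test score is $f(\Gamma)=\langle\Phi_t,w\rangle$. All our results concern this kernel machine, which is the object that QPCert certifies. None uses its identification with a trained network (Chen et al., 2021).

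**Kernels.** We use the one-hidden-layer NTKs of Gosch et al. (2025, Table 2). The three *linear architectures* are:

- SGC, with $Q=2S^2\tilde X\tilde X^T(S^2)^T$.
- (A)PPNP with linear activation, with $Q=2P(\tilde X\tilde X^T+\mathbf 1\mathbf 1^T)P^T$ for the propagation matrix $P$.
- The MLP with linear activation, which is the case $P=I$.

On an edgeless graph, $S=P=I$. Then SGC is the plain linear SVM with parameter $2C$, and the other two add a regularized bias.

The ReLU Graph Convolutional Network (GCN) has
$$Q_{ij}=\sum_{a,b}S_{ia}S_{jb}\,\varkappa\big((S\tilde X)_a,(S\tilde X)_b\big),\qquad \varkappa(z,z')=\frac{\|z\|\|z'\|}{\pi}\big(2(\pi-\theta)\cos\theta+\sin\theta\big). \tag{2}$$
Here $\theta$ is the angle between $z$ and $z'$, and $\varkappa=0$ if either vector vanishes.

**Decision Problems.** An attack is *successful* if $f(\Gamma)f(0)\le0$, and it *flips* the prediction if the inequality is strict. POISON asks whether a successful attack exists. This is the negation of the robustness criterion of Gosch et al. (2025).

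The class ∃ℝ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. The class ∀ℝ consists of their complements. One has NP ⊆ ∃ℝ ⊆ PSPACE (Canny, 1988), and the first inclusion is commonly conjectured to be strict.

ETR-INV asks whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution with all variables in $[\frac12,2]$. It is ∃ℝ-complete (Abrahamsen et al., 2022).

ATAN asks whether a system of polynomial equations, weak polynomial inequalities and equations $y=\arctan x$ has a solution in a given bounded box. Degrees are written in unary.

## 3 The Complexity of Exact Certification

Our argument for linear architectures has three steps. **(1)** We rewrite polynomial systems as linear constraints on points of the unit circle. **(2)** We build a training set whose successful attacks solve such a system. **(3)** We use a doubly exponentially small reward to turn solutions into strict flips, so that hardness does not rest on how ties are broken.

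**A Reformulation on Circles.** A *circle system* consists of a nonempty rational polytope $\mathcal P\subset(\mathbb R^2)^k$, given by inequalities, and a rational affine *reward* $\eta\ge0$ on $\mathcal P$. We require $\|\xi_j-(\frac35,\frac45)\|\le\frac1{100}$ for all $\xi\in\mathcal P$ and all $j$. Put
$$\operatorname{res}(\xi)=\max_j\big|\|\xi_j\|^2-1\big|.$$
A *solution* is a point $\xi\in\mathcal P$ with $\operatorname{res}(\xi)=0$. The following is proved in App. B.

**Lemma 3.1 (Circle systems).**

(a) From an ETR-INV instance, one can compute a circle system and an integer $K$ in polynomial time such that the following holds. If the instance is satisfiable, some solution has $\eta>0$. Otherwise, $\eta<K\operatorname{res}$ on all of $\mathcal P$.

(b) For every $N$, there are a circle system and an integer $K$ of size $\operatorname{poly}(N)$ such that some solution has $\eta>0$, and $K\operatorname{res}(\xi)\le\eta(\xi)$ implies $\eta(\xi)\le2^{-2^N}$.

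(c) Let $V\ne\emptyset$ be a compact set defined by a system of rational polynomial equations and weak inequalities. Then a rational affine map sends the solution set of some circle system homeomorphically onto $V$.

**A Simulation by Poisoning.** The conditions (1) are bilinear, but it is not clear that they can express prescribed equations. A controlled point can move in *all* coordinates, and all perturbations enter the same sum. We need a different way to remove this freedom for each type of ball.

For $p\in\{1,\infty\}$, the test point forces the relevant perturbations onto one face of the ball. A linear inequality, tight by symmetry, then forces each onto a prescribed edge. Two support vectors that share an edge satisfy a circle equation (App. C).

For $p=2$, a point spends part of its budget on keeping margin one, and the remainder is a square root. A successful attack needs all of this remainder. Equality in Cauchy–Schwarz then imposes linear relations among the square roots, which are circle equations (App. D).

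**Proposition 3.2 (Simulation).** Let $p\in\{1,2,\infty\}$. Given a circle system and an integer $K\ge1$, one can compute in polynomial time an instance for the plain linear SVM, with a verified test point and $f(0)>0$, such that:

(a) Every solution $\xi$ yields a successful attack, which flips the prediction if $\eta(\xi)>0$.

(b) Every successful attack $\Gamma$ yields $\xi\in\mathcal P$ with $K\operatorname{res}(\xi)\le\eta(\xi)$ and $f(\Gamma)\ge-\eta(\xi)$.

(c) If $\eta\equiv0$, the models of successful attacks are the image of the solution set under an injective rational affine map.

For $p\in\{1,\infty\}$, all training points are controlled.

**Theorem 3.3 (Linear architectures).** For every linear architecture, every $p\in\{1,2,\infty\}$ and every fixed rational $C>0$, POISON is ∃ℝ-complete. Hardness holds on edgeless graphs, under the promise that either some attack flips the prediction or no attack is successful. For $p\in\{1,\infty\}$, it holds with all training nodes controlled, whether or not the test node is controlled too.

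*Proof.* Apply Proposition 3.2 to the output of Lemma 3.1(a). A satisfiable instance gives a flip by part (a). For an unsatisfiable one, a successful attack would contradict part (b). App. E covers the bias, the controlled test node and the choice of $C$. Membership is shown in App. A. ∎

### 3.1 ReLU GNNs through their NTKs

A finite ReLU network is piecewise linear, but the kernel (2) contains angles. Neighborhood aggregation lets the adversary compute with these angles, as we prove in App. F.

**Theorem 3.4 (ReLU GCN).** Let $p\in\{1,2,\infty\}$. Let $S$ be the row-normalized or symmetrically normalized adjacency matrix, with self-loops, of an undirected unweighted graph.

(a) POISON for the kernel (2) is equivalent to ATAN under polynomial-time many-one reductions.

(b) It is ∃ℝ-hard even with $m=2$ labeled nodes.

Both hardness results hold with $d=2$ and with only unlabeled nodes controlled.

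## 4 Consequences for Certificates and Attacks

An *exact MILP certificate* is a polynomial-time algorithm that outputs a rational MILP having a feasible point of objective value at most zero exactly when a successful attack exists.

**Corollary 4.1 (No exact MILP).** Unless NP = ∃ℝ, no exact MILP certificate exists in any setting of Theorems 3.3 and 3.4, even if a nonconvex quadratic objective is allowed.

*Proof.* Deciding whether such a point exists is in NP (Del Pia et al., 2017). ∎

The next statements need no complexity assumption.

**Corollary 4.2 (Universality).** For the plain linear SVM and each $p\in\{1,2,\infty\}$:

(a) For every $V$ as in Lemma 3.1(c), there is an instance in which a rational affine map sends the models of successful attacks homeomorphically onto $V$.

(b) In some instance, the set of all poisoned models is not the projection of the feasible set of any mixed-integer convex program, of any size.

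(c) For every real algebraic number $a$, there is a non-robust instance in which the entries of every successful attack generate a field containing $a$.

(d) There are instances of size $\operatorname{poly}(N)$ in which a rational attack flips the prediction, but every such attack has $2^{\Omega(N)}$ bits.

*Proof.* (a) Combine Lemma 3.1(c) and Proposition 3.2(c).

(b) Take a circle for $V$. Such a projection is a countable union of convex sets. This property survives intersection with the half-space $\langle x_t,w\rangle\le0$ and passage to an affine image. But a convex subset of a circle has at most one point.

(c) Take $V=\{a\}$, defined by a polynomial and an isolating interval. By Fact 2 in App. A, the model lies in the field generated by the attack.

(d) Apply Proposition 3.2 to Lemma 3.1(b). A flip exists, so a rational one exists by Fact 1. Every flip has $-2^{-2^N}\le f<0$. By Fact 2, an attack with $b$ bits gives a rational score with $\operatorname{poly}(b+N)$ bits. ∎

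## 5 Discussion

**When Does an Exact MILP Exist?** For polyhedral norms, Theorem 3.3 needs a growing feature dimension (proof in App. A).

**Proposition 5.1.** For linear architectures with rational $S$, $p\in\{1,\infty\}$ and fixed $d$, POISON is in NP. Hence it has an exact MILP certificate.

Thus, on row-normalized graphs with $d=2$, SGC has an exact MILP certificate for these norms. The ReLU GCN has none unless NP = ∃ℝ.

**What Changes with a Tolerance?** Consider a linear architecture and an attack that pushes the score past zero by $\tau$. By Fact 1, it can be rounded to a number of bits polynomial in the input size and $\log(1/\tau)$ and still flip the prediction. Our results therefore concern exactness, and leave room for MILPs whose size grows with the desired precision. Our instances are also highly structured, so they do not explain the size of the gap on benchmark graphs.

**What Remains Open?** For $p=2$, our construction uses verified training points, and we do not know whether they can be removed. Theorem 3.4 counts a zero score as a success, and we do not prove a version for strict flips. Schanuel's conjecture implies that ATAN is decidable (Macintyre and Wilkie, 1996), but we give no running-time bound for it.

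## 6 Related Work

**Poisoning Certificates.** Biggio et al. (2012) and Mei and Zhu (2015) use the SVM's optimality conditions to construct attacks, and Gosch et al. (2025) turn them into a certificate. Exact NTK certificates are known for label flipping (Sabanayagam et al., 2025; Mohgaonkar et al., 2026). For gradient-based training, Lorenz et al. (2024) use mixed-integer bilinear programs, and Sosnin et al. (2026) obtain exactness with quadratic constraints. For the SVM, Corollary 4.1 shows that nonlinear constraints cannot be avoided.

**Hardness of Poisoning.** Ding et al. (2021) study the hardness of defending SVMs by removing outliers. Targeted label poisoning of linear classifiers is NP-complete (arXiv:2511.12722). Hardness at the level of NP is compatible with an exact MILP.

**Real Algebra in Learning and Verification.** Training neural networks is ∃ℝ-complete and exhibits algebraic universality (Abrahamsen et al., 2021; Bertschinger et al., 2023). Closest to Theorem 3.3, Wurm (2026) proves ∃ℝ-completeness of verification under box uncertainty in the weights, even for identity activations. These reductions wire their equations into a network. In Theorem 3.3 the model is a single linear function, training is a convex quadratic program, and only the data can be chosen. Closest to Theorem 3.4, Isac et al. (2023) relate verification with smooth activations to Tarski's exponential function problem.

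**Techniques.** Inversion by two circles is the principle of the Peaucellier linkage, used in universality proofs such as Kapovich and Millson (2002). The doubly exponential gap argument follows Schaefer and Štefankovič (2017). The edges in App. C form a coherent monotone path in the sense of Billera and Sturmfels (1992). Arithmetic through collinearity goes back to von Staudt and underlies Mnëv (1988).

## 7 Conclusion

We determine the complexity of the bilevel problem behind QPCert. It captures real polynomial systems for linear architectures, and bounded systems with the arctangent for the ReLU GCN. Unless NP = ∃ℝ, every efficiently constructible sound MILP must therefore leave some robust predictions uncertified, however it models the adversary.

## A Conventions and Upper Bounds

**Conventions.** For the plain linear SVM, we specify a training point by its signed features $z_i=y_ix_i$. Since balls are symmetric, we write $\tilde z_i=z_i+\gamma_i$.

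In App. C and D, $O(\cdot)$ hides constants of magnitude $2^{\operatorname{poly}}$ that can be computed in polynomial time from the circle system. They do not depend on the attack, or on the parameters $R$ and $\kappa$, which are chosen last.

We use Hoffman's (1952) bound: the distance of a point to a nonempty polyhedron is at most $H$ times its largest constraint violation. For rational data, Cramer's rule gives $H\le2^{\operatorname{poly}}$.

**Fact 1.** For a linear architecture, $\|w\|\le\sqrt{2Cm}$. If every $\tilde z_i$ moves by at most $s$, the new model $w'$ satisfies $\|w-w'\|^2\le(2Cm)^{3/2}s$.

The first claim follows from $\mathcal L_\Gamma(w)\le\mathcal L_\Gamma(0)$. On this ball, the two objectives differ by at most $Cms\sqrt{2Cm}$. Adding their strong convexity inequalities gives the second claim. Note also that rounding an attack toward zero keeps it admissible.

**Fact 2.** For the plain linear SVM, $w$ has entries in the field generated by the entries of $\Gamma$. If $\Gamma$ is rational, the size of $w$ is polynomial in the sizes of the instance and of $\Gamma$.

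Indeed, fix which margins are below, at and above one. Then (1) is implied by a feasible system of weak linear inequalities in $\alpha$ over that field. Take a vertex of this system.

**Membership.** After substituting $w=\sum_i\alpha_i\tilde z_i$, the conditions (1) become polynomial equations and weak inequalities in $\alpha$ and $Q$. Write them once for the clean and once for the perturbed data. Add the ball constraints (with auxiliary variables for $p=1$) and $f(\Gamma)f(0)\le0$. Square roots in $S$ are defined by their equations. For linear architectures $Q$ is polynomial in $\Gamma$, so POISON is in ∃ℝ.

For the kernel (2), put $v_a=(S\tilde X)_a$. Introduce $r_a\ge0$ with $r_a^2=\|v_a\|^2$, and angles $\theta_{ab}=4\arctan\tau_{ab}$ with $\tau_{ab}\in[0,1]$. Require $\langle v_a,v_b\rangle=r_ar_b\cos\theta_{ab}$. Both $\cos\theta_{ab}$ and $\sin\theta_{ab}$ are rational functions of $\tau_{ab}$, and $\pi=4\arctan1$. These constraints determine $Q$, also when some $r_a=0$. All variables are bounded by $2^{\operatorname{poly}}$, so we obtain an ATAN instance. ∎

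**Proof of Proposition 5.1.** The vectors $\Phi_i$ are affine in $\Gamma$ and have dimension at most $d+1$. The sign of $f(0)$ is computable by convex quadratic programming.

For a given attack, the multipliers satisfying (1) form a polytope. At a vertex, at most $d+1$ of them lie strictly between $0$ and $C$. Guess these indices, and guess which of the others are $0$ and which are $C$. Let $\vartheta$ collect $w$ and the free multipliers, so it has at most $2d+2$ entries.

For fixed $\vartheta$, the conditions (1), admissibility and success define a polytope in $\Gamma$, with coefficients affine in $\vartheta$. If it is nonempty, it has a vertex. Guess the constraints defining that vertex. Cramer's rule turns their independence and the feasibility of the vertex into sign conditions on polynomials in $\vartheta$ of polynomial degree. These can be computed by interpolation, and decided in polynomial time because the number of variables is fixed (Renegar, 1992).

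So POISON is in NP. The MILP comes from the NP-completeness of integer programming. ∎

## B Proof of Lemma 3.1

An *inversion system* is a nonempty rational polytope $\mathcal P_0\subset[\frac12,2]^{2n}$ whose coordinates come in pairs $(x_i,y_i)$. Its residual is $r_0=\max_i|x_iy_i-1|$, and its solutions are the points with $r_0=0$.

**From Inversions to Circles.** Let $T=1000$ and $T_\pm=T\pm1/T$. For each pair, add a variable $h_i\in[T-1,T]$ and form the two points
$$\xi_i^\pm=(x_i\pm y_i,\;h_i)/T_\pm .$$
They lie within $\frac1{100}$ of $(0,1)$. Apply the rational rotation taking $(0,1)$ to $(\frac35,\frac45)$. The map $(x,y,h)\mapsto\xi$ is linear and injective, and we let $\mathcal P$ be its image. Since $T_+^2-T_-^2=4$,
$$T_+^2(\|\xi_i^+\|^2-1)-T_-^2(\|\xi_i^-\|^2-1)=4(x_iy_i-1).$$
Hence $r_0\le T^2\operatorname{res}$. Conversely, if $x_iy_i=1$, then $h_i=\sqrt{T_-^2-(x_i-y_i)^2}$ is the unique value in $[T-1,T]$ that puts both points on the circle. So a rational linear map sends the solutions of the circle system bijectively onto those of the inversion system.

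**Part (b).** Take pairs $(x_i',y_i')$ for $0\le i\le N$, subject to
$$x_0'=\tfrac54,\qquad x_{i+1}'=x_i'+y_i'-1,\qquad x_i'\ge1,$$
and put $\eta=x_N'-1$. The unique solution obeys $x_{i+1}'-1=(x_i'-1)^2/x_i'$. Its reward $\eta^*$ therefore satisfies $0<\eta^*\le4^{-2^N}$.

At any point of the polytope, $|y_i'-1/x_i'|\le r_0$. The map $x\mapsto x+1/x-1$ is 1-Lipschitz on $[1,2]$. By induction,
$$|\eta-\eta^*|\le Nr_0. \tag{3}$$
Set $K=2(N+1)T^2$. If $K\operatorname{res}\le\eta$, then (3) gives $\eta\le2\eta^*\le2^{-2^N}$.

**Part (a).** Give every ETR-INV variable $x_i$ a partner $y_i$, and replace $x_ix_j=1$ by $x_j=y_i$. If the resulting polytope is empty, use the unsolvable system $x_1=y_1=2$ instead.

By Jeronimo et al. (2013, Theorem 1), a positive minimum of a rational quartic over a rational polytope is at least $2^{-2^{\operatorname{poly}}}$, with an explicit polynomial in the input size. Apply this to $\sum_i(x_iy_i-1)^2$. We obtain a polynomially bounded $N$ such that $r_0\ge2^{-2^N}$ everywhere if the instance is unsatisfiable.

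Append the system of part (b), with its $\eta$ and $K$. A satisfiable instance now has a solution with reward $\eta^*>0$. For an unsatisfiable one, $r_0\ge\eta^*>0$, and (3) gives $\eta\le(N+1)r_0<K\operatorname{res}$.

**Part (c).** Evaluate the defining polynomials of $V$ by rational affine operations and squarings. Rescale all inputs and intermediate values so that they lie in $[-\frac12,\frac12]$ on $V$. Store each value $s$ as the first coordinate $1+s$ of a pair. The relation $s'=s^2$ is enforced by the three pairs
$$(1+s,\;a),\qquad(1-s,\;b),\qquad\big(\tfrac{a+b}2,\;1-s'\big).$$
All other conditions are linear, and all auxiliary variables are determined by the inputs. The affine map recovering the inputs is thus a continuous bijection from a compact set onto $V$. ∎

## C Proof of Proposition 3.2 for $p\in\{1,\infty\}$

### C.1 Construction

Set $\delta=1$. We use indices $u=(j,s)$ with $-k\le j\le k$ and $s\in\{1,2\}$.

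The coordinates consist of a set $J$ and $4k+1$ blocks of four. Let $h_0$ and the $h_u$ with $j\ne0$ each equal $\frac12(1,1,-1,-1)$ on a block of their own, and zero elsewhere. They are orthonormal. The following vectors vanish outside $J$ unless stated otherwise.

| | $p=\infty$ | $p=1$ |
|---|---|---|
| $J$ | $\{-k,\dots,k\}$ | $\{-k-\frac12,\dots,k+\frac12\}$ |
| $g$ | $0$ on $J$, $1$ outside | $-1$ on $J$ |
| $\omega_i$ | $1$ | $-i$ |
| $v_i$ | $i$ | $-i^2/2$ |
| $o_j$ | $\operatorname{sgn}(i-j)$ at $i\in J$, $-1$ outside | $\frac12(e_{j-1/2}+e_{j+1/2})$ |
| $q_j$ | $e_j$ | $e_{j-1/2}-e_{j+1/2}$ |

Let $F$ be the face of the unit ball on which $\langle g,\cdot\rangle$ is minimal. It is the cube $[-1,1]^J\times\{-\mathbf 1\}$ for $p=\infty$, and the standard simplex on $J$ for $p=1$. The table gives three properties.

- **(F1)** We have $o_j\in F$, and differences of points of $F$ are supported on $J$. Every $\gamma$ in the ball is within $2\langle g,\gamma-o_j\rangle$ of $F$.
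- **(F2)** The vectors $h_0,h_u,\omega,q_j$ are orthogonal to $g$. The $q_j$ are linearly independent, $\langle\omega,q_j\rangle=1$, and $\langle v,q_j\rangle=j$.
- **(F3)** The maximizers of $\langle v-j\omega,\cdot\rangle$ on $F$ form the edge $\{o_j+\tau q_j\}$, with $|\tau|\le1$ for $p=\infty$ and $|\tau|\le\frac12$ for $p=1$.

For $\xi\in\mathcal P$ and $u=(j,s)$ with $j\ne0$, define
$$a_u=\tfrac12(1+\xi_{|j|,s})\in[0.79,0.91],\qquad w(\xi)=h_0+\omega+\sum_{u:\,j\neq0}a_uh_u .$$

Let $\mathcal K$ be the cone generated by $w(\mathcal P)$. Homogenizing with $h_0$ gives a description
$$\mathcal K=\{w\perp g:\ \langle c_l,w\rangle\ge0\text{ for all }l\}$$
of polynomial size, with $c_l\perp g$. We include $c_0=0$. Let $H\ge1$ be a Hoffman constant of this description, and put $\Lambda=4dH$.

There is a vertex $\bar\gamma$ of the ball with $\langle\bar\gamma,w\rangle=\|w\|_*$ on $\mathcal K$. For $p=\infty$ it is the common sign pattern of the $w(\xi)$. For $p=1$ it is $e_{-k-1/2}$.

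Take $C\ge1+\|\omega\|^2$ and $b=h_0+\omega-\frac14\sum_{j\ne0}q_j$. The training points, all controlled, are
$$z_u=h_u-o_j\ \ (j\ne0),\qquad z_{(0,s)}=\frac b{2C}-o_0,\qquad z_l=h_0+\Lambda c_l-\bar\gamma+3g .$$
We call the $z_l$ *guards*. Choose a vector $\hat\eta$ with $\langle\hat\eta,w(\xi)\rangle=\eta(\xi)$ for all $\xi$. The test point is $x_t=Rg-\hat\eta$, for a large $R$.

### C.2 From Solutions to Attacks

Let $\xi$ be a solution. Choose perturbations and multipliers as follows.

| Point | Perturbation | Multiplier | Margin at $w(\xi)$ |
|---|---|---|---|
| $z_u$, $j\ne0$ | $o_j+(1-a_u)q_j$ | $a_u$ | $1$ |
| $z_{(0,s)}$ | $o_0$ | $C$ | $(1+\lVert\omega\rVert^2-k/2)/(2C)<1$ |
| $z_l$ | $\bar\gamma$ | $0$ | $1+\Lambda\langle c_l,w(\xi)\rangle\ge1$ |

For every $\xi\in\mathcal P$ and $j\ne0$,
$$\sum_{s}a_{(j,s)}(1-a_{(j,s)})=\tfrac14\big(2-\|\xi_{|j|}\|^2\big). \tag{4}$$
For a solution this equals $\frac14$. Hence $\sum_i\alpha_i\tilde z_i=b+\sum a_uh_u+\frac14\sum_{j\ne0}q_j=w(\xi)$. So (1) holds, the model is $w(\xi)$, and $f=-\eta(\xi)$. This proves (a).

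### C.3 From Attacks to Solutions

Let an attack have $f\le0$, with model $w$ and multipliers $\alpha$. Put $\varepsilon=\langle g,w\rangle$. By (1) and (F2),
$$\varepsilon=\sum_l\alpha_l\langle g,\tilde z_l\rangle+\sum_u\alpha_u\langle g,\gamma_u-o_j\rangle .$$
All terms are nonnegative, and $\langle g,\tilde z_l\rangle\ge3\|g\|^2-2\|g\|_1\ge1$. Moreover, $R\varepsilon\le\langle\hat\eta,w\rangle=O(1)$ by Fact 1. So $\varepsilon$ is as small as we need once $R$ is large.

**Step 1: The Face.** We have $\sum_l\alpha_l\le\varepsilon$. Let $\gamma_u'\in F$ be nearest to $\gamma_u$, and put $d_u=\gamma_u'-o_j$. By (F1), $\alpha_u\|\gamma_u-\gamma_u'\|\le2\varepsilon$. Therefore
$$w=\frac{\alpha_{(0,1)}+\alpha_{(0,2)}}{2C}\,b+\sum_{u:\,j\ne0}\alpha_uh_u+\sum_u\alpha_ud_u+O(\varepsilon). \tag{5}$$
In particular, $\langle h_0,w\rangle\le1+O(\varepsilon)$.

**Step 2: The Polytope.** Every guard has $\alpha_l<C$, and hence margin at least one. With $n(w)=\|w\|_*-\langle\bar\gamma,w\rangle$, Hölder's inequality gives
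$$1\le\langle h_0,w\rangle+\Lambda\langle c_l,w\rangle+n(w)+3\varepsilon . \tag{6}$$
Let $\Delta=\operatorname{dist}(w,\mathcal K)$. The function $n$ vanishes on $\mathcal K$ and is $2\sqrt d$-Lipschitz. So $\langle c_l,w\rangle\ge-2\sqrt d\,\Delta/\Lambda-O(\varepsilon)$ for all $l$. Hoffman's bound yields $\Delta\le\Delta/2+O(\varepsilon)$, so $\Delta=O(\varepsilon)$.

Now (6) with $l=0$ gives $\langle h_0,w\rangle=1+O(\varepsilon)$. Hence $w=w(\xi)+O(\varepsilon)$ for some $\xi\in\mathcal P$. Comparing with (5) along $h_0$, along each $h_u$, and on $J$ gives
$$\alpha_{(0,s)}=C+O(\varepsilon),\qquad\alpha_u=a_u+O(\varepsilon)\ \ (j\ne0),\qquad\sum_u\alpha_ud_u=\tfrac14\sum_{j\ne0}q_j+O(\varepsilon). \tag{7}$$

Thus all $\alpha_u\ge\frac12$, and $\gamma_u=\gamma_u'+O(\varepsilon)$. Since $\|\gamma'_u\|_p=1$, the attack is nonzero. This proves $f(0)>0$.

For $j\ne0$ we have $0<\alpha_u<C$, so the margin of $u$ equals one. This reads
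$$\langle\omega,d_u\rangle=1-a_u+O(\varepsilon). \tag{8}$$

**Step 3: The Edges.** Pair the last equation of (7) with $v$, and use (8):
$$\sum_u\alpha_u\langle v-j\omega,d_u\rangle=\tfrac14\sum_{j\neq0}j-\sum_{u:\,j\neq0}j\,a_u(1-a_u)+O(\varepsilon).$$
Both sums on the right vanish, because $a_{(j,s)}=a_{(-j,s)}$. By (F3), every term on the left is nonpositive, so each is $O(\varepsilon)$. Hoffman's bound for the edge in (F3) gives $d_u=\tau_uq_j+O(\varepsilon)$ for some $\tau_u$. For $j\ne0$, (8) shows $\tau_u=1-a_u+O(\varepsilon)$.

Insert this into (7). Since the $q_j$ are independent, the left side of (4) is $\frac14+O(\varepsilon)$ for each $j\ne0$. Hence $\operatorname{res}(\xi)=O(\varepsilon)$.

Finally, $f=R\varepsilon-\eta(\xi)+O(\varepsilon)$. For a sufficiently large $R$ of polynomial bit length,
$$0\ge f\ge\tfrac12R\varepsilon-\eta(\xi)\ge K\operatorname{res}(\xi)-\eta(\xi).$$
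This proves (b). If $\eta\equiv0$, then $\varepsilon=0$ and $w=w(\xi)$ for a solution $\xi$. Together with App. C.2, this proves (c). ∎

## D Proof of Proposition 3.2 for $p=2$

### D.1 Verified Points Impose Constraints

**Lemma D.1.** Let $\mathcal W=\{w:w_0=1,\ \langle c_l,w\rangle\ge0\text{ for all }l\}$ be a rational polyhedron. Suppose that $C\ge1$, $\delta$, the norms of the training points and the norm of some element of $\mathcal W$ are polynomially bounded. Then one can add verified points in polynomial time so that, for every attack, the new model is the minimizer of the old objective $\mathcal L_\Gamma$ over $\mathcal W$.

*Proof.* Let $w$ be that minimizer. Some subgradient $s\in\partial\mathcal L_\Gamma(w)$ has the form $s=\nu e_0+\sum_l\mu_lc_l$, with $\mu_l\ge0$ and $\mu_l\langle c_l,w\rangle=0$. The quantities $\|w\|$, $\|s\|$ and $\nu=\langle s,w\rangle$ are polynomially bounded, uniformly in $\Gamma$. By Carathéodory's theorem and Cramer's rule, we may assume $\sum_l\mu_l\le\Lambda$ for a computable $\Lambda=2^{\operatorname{poly}}$.

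Choose a polynomially bounded $N$ such that $NC\ge|\nu|+1$ for every attack. Add the following points:

- $e_0+\Lambda c_l$ for each $l$, with multiplier $\mu_l/\Lambda$.
- $N$ copies of $-e_0$, each with multiplier $C$.
- $2N$ copies of $e_0$, with total multiplier $NC+\nu-\sum_l\mu_l/\Lambda\in[0,2NC]$.

Their weighted sum is $s$, and their margins at $w$ agree with these multipliers. So (1) holds for the enlarged training set. ∎

### D.2 Construction

Append points $\xi_j$ fixed at $(\frac35,\frac45)$ until $k+2$ is a square. Put $\delta=(k+2)^{-1/2}\le\frac12$.

There are $4k+8$ controlled points $u$, each associated with an affine function $a_u(\xi)$. For $\xi_j=(x,y)$, define the rotated point
$$x'=\frac{24x+7y}{25},\qquad y'=\frac{24y-7x}{25},$$
which is within $\frac1{100}$ of $(\frac45,\frac35)$. Set $(a_{j1},a_{j2},a_{j3},a_{j4})=(x,-y,-x',y')$. Of the remaining eight functions, four equal $\frac35$ and four equal $\frac45$. On $\mathcal P$,
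$$|a_u|\le0.81,\qquad\|a\|^2=2\|\xi\|^2+4 .$$

For $\alpha\in\mathbb R^{\mathcal U}$, define
$$(L\alpha)_j=\alpha_{j3}-\frac{24\alpha_{j1}-7\alpha_{j2}}{25},\qquad B\alpha=\Big(\alpha,\ \alpha,\ L\alpha,\ -L\alpha,\ \sum_u\alpha_u,\ -\sum_u\alpha_u\Big).$$
The rows of $L$ have disjoint supports and squared norm two, so $\|L\alpha\|^2\le2\|\alpha\|^2$.

Models have the form $w=(w_0,w_1,w_2,\xi,\zeta)$, where $\zeta$ has the length of $B\alpha$. Let $A=2(k+2)^2$, and take a polynomially bounded $C\ge2A+2$. Let $b=(0,\dots,0,-A,1)$, supported on the $\zeta$-block.

The controlled point $z_u$ is defined by
$$\langle z_u,w\rangle=1-a_u(\xi)+\langle Be_u,\zeta\rangle\qquad\text{whenever }w_0=1 .$$
Add the verified point $b/C$. Then use Lemma D.1 to restrict the model to
$$\mathcal W=\{w_0=1,\quad w_1=\kappa\eta(\xi),\quad0.99\le w_2\le1,\quad\xi\in\mathcal P,\quad\zeta\ge0\}.$$
Here $\kappa\in(0,1]$ is small, and in particular $\kappa\eta\le0.01$ on $\mathcal P$. The test point is chosen so that
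$$f=w_2-w_0+R\varepsilon,\qquad\varepsilon=\sum_i\zeta_i .$$

For $w\in\mathcal W$, let $\bar w$ be $w$ with $\zeta$ set to zero. Define
$$r=\|\bar w\|,\qquad E=w_1^2+w_2^2-1,\qquad\sigma=\delta r,\qquad\rho_u=\sqrt{\sigma^2-a_u^2}.$$
The number $\sigma^2$ is the average of $1$, $w_1^2+w_2^2$ and the $k$ numbers $\|\xi_j\|^2$. So $\sigma^2\ge0.98$ and $\rho_u\ge\frac12$. Moreover,
$$r^2=2+E+\|\xi\|^2,\qquad\|\rho\|^2=4r^2-\|a\|^2=2r^2+2E . \tag{9}$$

### D.3 From Solutions to Attacks

For a solution $\xi$, take $w_1=\kappa\eta(\xi)$, $w_2=\sqrt{1-w_1^2}$ and $\zeta=0$. Then $\sigma=1$, $E=0$ and $(\rho_{j1},\dots,\rho_{j4})=(y,x,y',x')$. Substitution gives
$$L\rho=0,\qquad\sum_u\rho_u\nabla a_u=0,\qquad\sum_u\rho_ua_u=\tfrac{96}{25}.$$
In the last sum, only the eight constant functions contribute.

Let $\bar\rho=(\rho,\rho,0,0,0,0)$ in the $\zeta$-block, so that $\|\bar\rho\|=2r$. Put
$$\gamma_u=\delta^2\big(a_uw-\tfrac12\rho_u\bar\rho\big),\qquad\alpha=\lambda\rho,\qquad\lambda=\tfrac{25}{96}(k+2).$$
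Then $\|\gamma_u\|=\delta$ and $\langle\gamma_u,w\rangle=a_u$, so every controlled point has margin one. Also $1\le\|\alpha\|_1\le A<C$, and $\sum_u\alpha_u\gamma_u=w-\lambda\bar\rho$.

The point $b/C$ has margin zero. Hence $w-b-\sum_u\alpha_u\tilde z_u$ is a subgradient of $\mathcal L_\Gamma$ at $w$. Apart from coordinate $0$, its only possibly nonzero entries are the last two. They equal $A-\|\alpha\|_1\ge0$ and $\|\alpha\|_1-1\ge0$.

Since $\zeta=0$, it follows that $w$ minimizes $\mathcal L_\Gamma$ over $\mathcal W$. The score is $\sqrt{1-\kappa^2\eta(\xi)^2}-1$, which proves (a).

### D.4 From Attacks to Solutions

Let an attack have $f\le0$, and let $R\ge1$. Then $\varepsilon\le0.01$. So the point $b/C$ has margin below one and multiplier $C$. Write $\alpha$ for the multipliers of the controlled points, and $\gamma_u^\zeta$ for the $\zeta$-block of $\gamma_u$. Optimality under the constraint $\zeta\ge0$ gives
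$$\zeta\ge B\alpha+b+\sum_u\alpha_u\gamma_u^\zeta . \tag{10}$$

**Step 1: The Multipliers.** As $\delta\le\frac12$, the last two rows of (10) give $\varepsilon\ge\frac12\|\alpha\|_1-A$ and $\varepsilon\ge1-\frac32\|\alpha\|_1$. Hence $\frac12\le\|\alpha\|_1<C$. For $\Gamma=0$, the first rows would give $\varepsilon\ge\|\alpha\|_1\ge\frac12$, which is impossible. So $f(0)>0$.

**Step 2: The Remaining Budget.** If $\alpha_u>0$, the margin of $u$ is one, so $\langle\gamma_u,\bar w\rangle=a_u+O(\varepsilon)$. The $\zeta$-block is orthogonal to $\bar w$. Hence $r^2\|\gamma_u^\zeta\|^2\le\rho_u^2+O(\varepsilon)$, and so $r\|\gamma_u^\zeta\|\le\rho_u+O(\varepsilon)$. By (10),
$$r\sqrt{2\|\alpha\|^2+\|L\alpha\|^2}\le r\|(B\alpha+b)_+\|\le r\varepsilon+r\sum_u\alpha_u\|\gamma^\zeta_u\|\le\langle\alpha,\rho\rangle+O(\varepsilon).$$

Rescale $\alpha$ to $\beta=\sqrt2\,r\alpha/\|\alpha\|$. The factor is $O(1)$ by Step 1. Since $\|L\beta\|^2\le4r^2$, the left side becomes at least $2r^2+\frac18\|L\beta\|^2$. By (9),
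$$\langle\beta,\rho\rangle=2r^2+E-\tfrac12\|\beta-\rho\|^2 .$$
Using $\|L\rho\|^2\le2\|L\beta\|^2+4\|\beta-\rho\|^2$, we obtain, for large $R$,
$$\tfrac1{16}\|L\rho\|^2\le\tfrac18\|L\beta\|^2+\tfrac12\|\beta-\rho\|^2\le E+\tfrac12R\varepsilon .$$
On the other hand, $E\le w_1^2-(1-w_2)=w_1^2+f-R\varepsilon$. Together with $f\le0$, these two inequalities imply
$$f\ge-w_1^2,\qquad R\varepsilon\le2w_1^2,\qquad|E|\le w_1^2,\qquad\|L\rho\|\le4w_1 . \tag{11}$$

**Step 3: The Circles.** Fix $j$, write $\xi_j=(x,y)$, and drop $j$ from the subscripts. The definition of $\rho$ gives the identities
$$\Big(\frac{24\rho_1-7\rho_2}{25}\Big)^2-\rho_3^2=\frac{336}{625}(xy-\rho_1\rho_2),\qquad(xy)^2-(\rho_1\rho_2)^2=\sigma^2(x^2+y^2-\sigma^2).$$
By (11), it follows that $\|\xi_j\|^2-\sigma^2=O(w_1)$. The first equation of (9) can be written as
$$2(\sigma^2-1)=E+\sum_j(\|\xi_j\|^2-\sigma^2).$$
Hence $\operatorname{res}(\xi)=O(w_1)=O(\kappa\eta(\xi))$.

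A sufficiently small $\kappa$ of polynomial bit length gives $K\operatorname{res}(\xi)\le\eta(\xi)$. Also $f\ge-w_1^2\ge-\eta(\xi)$. This proves (b). If $\eta\equiv0$, then (11) forces $w=(1,0,1,\xi,0)$ for a solution $\xi$. Together with App. D.3, this proves (c). ∎

## E Regularization, Bias and Backdoors

**Regularization.** Both constructions allow any sufficiently large, polynomially bounded $C$. Multiplying all features and $\delta$ by an integer $s$ is equivalent to multiplying $C$ by $s^2$. So any fixed positive rational value can be prescribed, and the factor two in the kernel is absorbed as well.

**Bias.** With the kernel of the linear MLP or (A)PPNP, margin $i$ gains a term $y_i\theta$ and the score gains $\theta$. Here $\theta$ is a positive multiple of $\sum_iy_i\alpha_i$, and $|\theta|\le Cm$. So far only the products $z_i=y_ix_i$ were specified, so we are free to choose the labels.

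In App. C, give $z_{(j,s)}$ the label $\operatorname{sgn}j$ for $j\ne0$. Give the two points $z_{(0,s)}$ opposite labels, and include each guard once with each label. The multipliers of App. C.2 then have $\theta=0$. In App. C.3, the right side of (6) gains the term $-|\theta|$. The case $l=0$ gives $\theta=O(\varepsilon)$, and the rest is unchanged.

In Lemma D.1, include the copies of $\pm e_0$ once with each label. The total multipliers of the two groups of copies of $e_0$ range independently over $[0,2NC]$. Stationarity prescribes their sum as $2NC$ plus a polynomially bounded amount independent of $N$. The condition $\theta=0$ prescribes their difference as another such amount. Both can be met for a polynomially bounded $N$, so the model is unchanged.

**Backdoors.** In App. C, replace $x_t$ by $x_t+\bar\gamma$ and let the adversary control it. For a given model $w$, the smallest attainable score is the old score minus $n(w)$. This term is $O(1)$ by Fact 1, is $O(\varepsilon)$ after Step 2, and vanishes at $w(\xi)$. So the same proof applies. ∎

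## F Proof of Theorem 3.4

The reduction to ATAN is in App. A, so it remains to prove hardness. We work in the plane with $\delta=\frac1{10}$. Let $\Phi$ be a feature map of $\varkappa$, and put $\psi(z)=\varkappa(e_1,z)$. A *term* is a rational vector plus a sum of distinct perturbations $\gamma_u$.

### F.1 Realizing Terms in a Graph

Suppose that every labeled node and the test node has been assigned a list of terms. For each list entry, create a new node. Join it to the owner of the list, to the controlled nodes occurring in the term, and to a private node whose feature is the term's constant. All other clean features are zero. Attach verified leaves with zero features until all earlier nodes have closed neighborhoods of the same size $D$.

Under either normalization, $S\tilde X$ at a term node equals its term divided by $D$. It vanishes at the owners and at their leaves. By (2), the kernel between two owners is $D^{-4}\sum\varkappa(z,z')$, where $z$ and $z'$ run over their lists. After multiplying all features and the budget by $D^2$, each owner therefore has
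$$\Phi_i=\sum_{z\text{ in the list of }i}\Phi(z).$$

### F.2 Arithmetic with the Kernel

From (2), for $y>0$ and $a>0$,
$$\psi(x,y)=x+\frac{2x\arctan(x/y)+y}\pi,\qquad\psi(-a,\pm y)=\frac{y-2a\arctan(y/a)}\pi .$$
Also $\psi(a,0)=2a$ and $\psi(-a,0)=0$. We use three types of constraints. Each consists of inequalities $G_1\le G_2$ between sums of values of $\psi$ at terms.

**(H)** The constraint $0\le\psi(-e_1+\gamma)$. Since $\arctan s>s/2$ on $(0,1]$, the right side is nonpositive on the whole ball. It vanishes exactly when $\gamma$ is horizontal.

**(P)** The constraint $\psi(z)+\psi(z')\le\psi(z+z')$, for terms with disjoint variables that stay in the open upper half-plane. There, $\psi(x,y)=y\,\phi(x/y)$ with
$$\phi''(s)=\frac4{\pi(1+s^2)^2}>0 .$$
By Jensen's inequality, the reverse inequality always holds. The constraint holds exactly when $z\parallel z'$.

We represent a scalar $x\in[-\delta,\delta]$ by two controlled nodes, with $\gamma=(x,0)$ and $\gamma'=(0,x)$. This form is enforced by (H) for $\gamma$, together with
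$$(0,1)+\gamma'\parallel(0,1),\qquad(1,1)+\gamma+\gamma'\parallel(1,1).$$
For distinct scalars, (P) then expresses the following relations:

- $x+y=z$, by $(x+y,1)\parallel(z,1)$. Replacing scalars by constants gives $x=c$ and copies $x=z$.
- $x\ge0$, by $x+x'=\delta$ with a fresh scalar $x'$.
- $z=x+y+xy$, by $(1+x,1)\parallel(1+z,1+y)$. Together with addition, this gives products.

**(A)** The equation $\psi(1,1+a)+\psi(0,1)=\psi(1,1)+\psi(0,1+b)$, for scalars $a$ and $b$. By the subtraction formula for the arctangent, it says
$$b=a-2\arctan\frac a{2+a}.$$
Together with $a=2x+xa$ and $b+2y=a$, it expresses $y=\arctan x$.

**Normalizing an ATAN Instance.** Apply the identity
$$\arctan x=2\arctan\frac x{1+\sqrt{1+x^2}}$$
seven times to each arctangent. Its argument and value are then at most $\tan(\pi/256)<\frac1{80}$ in absolute value. Break the polynomial conditions into constants, sums, products and sign conditions. At any solution, all values are bounded by a computable $M=2^{\operatorname{poly}}\ge1$.

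Put $\epsilon=1/(80M)$ and store each variable as $\hat x=\epsilon x$. A product $xy=z$ becomes $\hat x\hat y=\epsilon\hat z$. For arguments and values of the arctangent, also keep the unscaled variable, linked by $\hat x=\epsilon x$. At a solution, all these values are at most $\frac1{80}$ in absolute value. So the auxiliary scalars above lie in $[-\delta,\delta]$.

Finally, add a fresh scalar constrained to equal $\frac1{100}$, so that $\Gamma=0$ violates a constraint. We have obtained polynomially many inequalities $G_1\le G_2$, each of bounded length and with bounded constants. Some attack satisfies all of them exactly when the instance is solvable.

### F.3 Proof of Part (b)

Start from ETR-INV, so that only (H) and (P) occur. Give a node labeled $+1$ all terms on the left sides, and a node labeled $-1$ all terms on the right sides. Give the test node the single term $e_1$.

Choose $C$ so small that $2C\max_i\|\Phi_i\|^2<1$ for every attack. Both margins are then below one, and both multipliers equal $C$. Thus
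$$f=C\sum(G_1-G_2),$$
summed over all constraints. Every summand is nonnegative, and $f(0)>0$. So an attack is successful exactly when it satisfies all constraints. ∎

### F.4 Proof of Part (a)

Let $C=4$. Give the test node the single term $-e_1$. Create an *anchor* node with label $+1$ and the single term $e_1/4$.

For each inequality $G_1\le G_2$, take a fresh controlled node with perturbation $\gamma_s$. The function $\psi$ is positively homogeneous and takes both signs. So, for a constant integer $N$, the range of $N\psi(\gamma_s)$ contains every number within distance one of a possible value of $-G_1$.

Multiply the budget and all terms of App. F.2 by a small rational constant $\lambda>0$. We continue to write $G_1$, $G_2$ and $\gamma_s$ in the old units. Choose a rational $\varpi$ so that $\tau=\frac12(\varpi-1/\pi)$ satisfies $|\tau|\le\lambda$. For small $\lambda$, the numbers
$$c=\tfrac14-\tfrac12\varpi,\qquad c'=2-6\varpi$$
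are positive. Create two labeled nodes for the inequality.

- A node labeled $+1$. Its list holds the scaled terms of $G_2$, $N$ copies of $\lambda\gamma_s$, and the constants $\frac12(1,1)$ and $\frac c2e_1$.
- A node labeled $-1$. Its list holds twelve copies of the scaled terms of $G_1$, $12N$ copies of $\lambda\gamma_s$, and the constants $6(-1,1)$ and $\frac{c'}2e_1$.

We have $\psi(1,1)=\frac32+\frac1\pi$ and $\psi(-1,1)=\frac1\pi-\frac12<0$. Hence the margins of these two nodes under $w^0=\Phi(e_1)$ are
$$1+\lambda\big(G_2+N\psi(\gamma_s)\big)-\tau\qquad\text{and}\qquad1-12\Big(\lambda\big(G_1+N\psi(\gamma_s)\big)-\tau\Big).$$
If both are at least one, then $G_1\le G_2$. Conversely, if $G_1\le G_2$, choose $N\psi(\gamma_s)=\tau/\lambda-G_1$. Then both are at least one.

Next, $\varkappa(-e_1,(x,y))=\psi(-x,y)$. So the values of $y_iQ_{ti}$ for the two nodes are
$$\tfrac12\psi(-1,1)+O(\lambda)\qquad\text{and}\qquad-6\psi(1,1)+O(\lambda),$$
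with absolute constants. For small $\lambda$, both are negative under every attack. The anchor has $Q_{ti}=0$. Thus $f\le0$ always, with equality exactly when all multipliers other than the anchor's vanish.

Suppose that $f=0$. The anchor's margin is then its multiplier divided by eight, which is below one. So that multiplier is $4$ and $w=w^0$. By (1), all other margins under $w^0$ are at least one. Hence all constraints hold.

Conversely, suppose that all constraints hold, and choose each $\gamma_s$ as above. Then $w^0$ satisfies (1) with only the anchor active, so $f=0$.

Since $\Gamma=0$ violates a constraint, $f(0)<0$. Therefore a successful attack exists exactly when the ATAN instance is solvable. ∎
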